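\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{CASCADE: Private Nonconvex Optimization at Rates\\ Set by the Curvature Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Differentially private (DP) optimizers perturb every coordinate of the gradient, so their guarantees deteriorate with the dimension $d$. \citet{doppler} improve the bound of DPSGD for smooth nonconvex risks by a constant factor, using a low-pass filter and an assumption on gradient auto-correlation. We drop that assumption and obtain gains that can be polynomial. Our bounds involve only the sorted Hessian eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ (in magnitude) of the average loss and its largest negative curvature $\mu$. The eigenvectors may change from point to point, and individual losses need not be smooth.
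First, a cascade of filters, called CASCADE, runs in polynomial time and replaces the product $dL$ in the known bound by $\sum_i\min\{\lambda_i,\mu\}$, plus a term that is present already for convex risks.
Second, for arbitrary nonconvex risks we determine the minimax gradient norm under pure DP, up to an absolute constant, for every profile. Apart from trivial regimes it is the solution $\alpha$ of $\alpha=\frac{G}{N\epsilon}\sum_i\ln(1+\lambda_i\Delta/\alpha^2)$.
For $\lambda_i=i^{-a}$ with $a>1$, the best previous dimension-free bound on the squared gradient norm is of order $1/(N\epsilon)$. We obtain $(N\epsilon)^{-2a/(a+1)}$ when $\mu$ is small and $(N\epsilon)^{-2a/(a+2)}$ for every $\mu$, with matching lower bounds under approximate and pure DP respectively.
\end{abstract}

\section{Introduction}
Trained models can reveal their training examples, and differential privacy \citep{dr} is the standard protection. In practice it is enforced by DPSGD \citep{abadi}, which clips per-sample gradients and adds Gaussian noise. The added noise grows with the number of parameters, and so does the resulting error bound.

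To state that bound, consider an $L$-smooth empirical risk $F$ on $\R^d$ with $N$ samples, per-sample gradients of norm at most $G$, and initial gap at most $\Delta$. Put
\[
s:=\frac{G\sqrt{\ln(1/\delta)}}{N\epsilon}.
\]
The main result of \citet[Theorem~3]{doppler} is that their filtered optimizer, DOPPLER, is $(\epsilon,\delta)$-DP and achieves
\begin{equation}\label{eq:source}
\E\norm{\nabla F(\hat x)}^2=O\big(s\sqrt{dL\Delta/\mathrm{SNR}}\big).
\end{equation}
The signal-to-noise factor $\mathrm{SNR}$ comes from an assumption on the auto-correlation of the gradients along the run. They describe it as a constant-factor gain over DPSGD, and we treat it as a constant.

Earlier work improves \eqref{eq:source} in two ways. If every individual loss is smooth, variance reduction gives a better exponent but keeps the dependence on $d$. If all Hessians are dominated by one fixed matrix, its trace can replace $dL$, but the exponent stays the same. Measured Hessians of neural networks have a few large eigenvalues and a bulk near zero \citep{sagun,ghorbani}. This raises the question of how small the error can be when only the sizes of the eigenvalues are known. Our \textbf{contributions} are the following.

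\begin{itemize}
\item \textbf{A filter cascade.} CASCADE needs one gradient per step and one buffer. Its bound (Theorem~\ref{thm:tradeoff}) holds under the smoothness and gradient bounds behind \eqref{eq:source}, and is never worse than \eqref{eq:source}. In the slowly decaying term, each direction is charged $\min\{\lambda_i,\mu\}$ instead of $L$.
\item \textbf{Arbitrary negative curvature.} An exponential mechanism removes $\mu$ altogether and satisfies pure DP (Theorem~\ref{thm:pure}). The key fact is that approximate stationary points occupy a dimension-free share of a suitable Gaussian mixture.
\item \textbf{Optimality among all private algorithms.} The pure-DP rate is optimal up to a constant for every profile (Theorem~\ref{thm:purelb}). CASCADE is optimal up to a constant for power-law profiles with small $\mu$ (Theorem~\ref{thm:lb}).
\end{itemize}

Table~\ref{tab} compares the rates. Our gains depend on the profile: if $\lambda_i=\mu=L$ for all $i$, the polynomial-time bound is of the same order as \eqref{eq:source}.

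\begin{table}[h]\centering\small
\caption{Squared gradient norm for $\lambda_i=i^{-a}$, $a>1$, with $G=\Delta=1$ and $n=N\epsilon$. Logarithmic factors are omitted.}\label{tab}
\begin{tabular}{lll}\toprule
Result & Rate & Further requirements\\\midrule
\citet{doppler} & $\sqrt d/n$ & auto-correlation assumption\\
\citet{arora,tran} & $(\sqrt d/n)^{4/3}$ & each loss smooth\\
\citet{lowy} & $d^{4/3}/n^2$ & each loss smooth, bounded search set, inefficient\\
\citet{dpzero} & $1/n$ & one matrix dominates all Hessians\\\midrule
Theorem~\ref{thm:tradeoff} & $\mu^{(a-1)/(2a)}/n+n^{-2a/(a+1)}$ & none\\
Theorem~\ref{thm:pure} ($\delta=0$) & $n^{-2a/(a+2)}$ & inefficient\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Notation and assumptions}
We seek a point with small gradient for
\[
F(x)=\frac1N\sum_{i=1}^N f(x;\xi_i),\qquad x\in\R^d .
\]
Let $F^\star=\inf F$. A starting point $x_0$ and a bound $\Delta\ge F(x_0)-F^\star$, $\Delta>0$, are public.

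\begin{assumption}[Smoothness]\label{as:smooth}
$\nabla F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{as:bg}
$\norm{\nabla f(x;\xi)}\le G$ for all $x$ and $\xi$.
\end{assumption}
By A\ref{as:smooth}, the Hessian of $F$ exists almost everywhere. The next condition gives names to bounds on it.
\begin{assumption}[Curvature profile]\label{as:profile}
There are public numbers $L=\lambda_1\ge\dots\ge\lambda_d\ge0$ and $\mu\in[0,L]$ with the following property. For almost every $x$, the $i$-th largest absolute eigenvalue of $\nabla^2F(x)$ is at most $\lambda_i$, and $\nabla^2F(x)\succeq-\mu I$.
\end{assumption}
Under A\ref{as:smooth} one may always take $\lambda_i=\mu=L$, so A\ref{as:profile} excludes no problem. It says nothing about eigenvectors or about individual losses. We do not use the variance and auto-correlation assumptions of \citet{doppler}.

For $\nu>0$ we use two notions of effective dimension, both nonincreasing in $\nu$:
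\[
D(\nu)=\sum_{i=1}^d\min\{1,\lambda_i/\nu\},\qquad V(\nu)=\sum_{i=1}^d\ln(1+\lambda_i/\nu).
\]
The Moreau envelope of $F$ is
\[
M_\nu(z)=\min_x\Big\{F(x)+\frac\nu2\norm{x-z}^2\Big\},
\]
and $P_\nu(z)$ denotes a minimizer.

\subsection{Differential privacy}
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in B]\le e^\epsilon\Pr[\mathcal A(S')\in B]+\delta$ for all events $B$ and all datasets $S,S'$ that differ in one sample. The case $\delta=0$ is called pure DP. Throughout, $0<\epsilon\le1$ and $\delta\le1/2$.

Our algorithms access the data through
\[
g(x)=\frac1N\sum_{i=1}^N\mathrm{clip}\big(\nabla f(x;\xi_i),G\big),\qquad \mathrm{clip}(y,G)=y\min\{1,G/\norm y\}.
\]
Replacing a sample changes $g(x)$ by at most $2G/N$. Privacy therefore holds on every dataset, and A\ref{as:smooth}--A\ref{as:profile} are needed only for utility. Under A\ref{as:bg}, $g=\nabla F$.

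\subsection{Related work}
\textbf{Private stationary points.} For smooth individual losses, \citet{arora} and \citet{tran} obtain squared gradient norm $\tilde O((\sqrt d/(N\epsilon))^{4/3})$. \citet{lowy} improve this for $d<N\epsilon$ with a warm start from the exponential mechanism. These bounds grow polynomially with $d$. The mechanism in Theorem~\ref{thm:pure} is the exponential mechanism \citep{mt} with the gradient-norm score of \citet{kng}. What is new there is the base measure and the nonconvex analysis.

\textbf{Dimension-free bounds.} \citet{song} and \citet{li} exploit gradients that lie in or near a fixed subspace. The closest works to ours assume a fixed matrix that dominates every Hessian. Under that assumption, \citet{ma} bound the excess risk of convex problems by a log-determinant and a trace. \citet{dpzero} obtain the trace version of \eqref{eq:source} for nonconvex problems.

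\textbf{Small gradients under weak convexity.} Without privacy, \citet{az} showed that the leading term of the stochastic complexity scales with $\mu$ instead of $L$. He also introduced recursive regularization, whose doubling schedule we borrow. Running that method with Gaussian noise gives a bound proportional to a power of $d$. The use of the Moreau envelope as a potential is due to \citet{dd}. \citet{xin} use the trace of its Hessian to analyze Langevin sampling.

\textbf{Filtering.} DOPPLER filters gradients after noise has been added. Our filter acts before, as in correlated-noise mechanisms \citep{kairouz,denisov}.

\section{A curvature perspective}\label{sec:view}
This section is motivation, and the proofs do not rely on it.

\subsection{Where the noise goes}
Run DPSGD with a small step $\eta$ and noise variance $\sigma^2$ on a quadratic, and let $\theta=\eta\sigma^2$. In an eigendirection of curvature $\lambda>0$, the true gradient fluctuates with spectral density $\theta\lambda^2/(\lambda^2+\omega^2)$ at frequency $\omega$. Its total power is $\theta\lambda/2$. Summing over directions gives the factor $dL$ in \eqref{eq:source}.

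The power at frequencies below $\nu$ is only of order $\theta\min\{\lambda,\nu\}$, which sums to $\theta\nu D(\nu)$. So most of the error in the stiff directions is fast jitter, and it ought to be removable at the end of the run.

For a nonlinear risk, $\nabla M_\nu$ plays the role of the slow part of the gradient. It is well behaved when $\nu\ge2\mu$, and the trace of its Jacobian is at most $2\nu D(\nu)$ at almost every point, whatever the eigenvectors are.

\subsection{Removing the jitter}
We then need to pass from a small $\nabla M_\nu$ to a small $\nabla F$. The usual device is to pull the iterate toward an anchor $c$ with force $\nu(x-c)$. The noise spreads $x-c$ over all the flat directions, so this force has norm proportional to $\sqrt d$.

We instead let the anchor move with the noise. Only the displacement caused by gradients is then pulled back. This amounts to subtracting a low-pass filtered gradient from the current one before the noise is added.

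\section{The CASCADE approach}
Algorithm~\ref{alg} takes a cutoff $\nu>0$ with $\nu\ge2\mu$. Let $J\ge0$ be the least integer with $2^J\nu\ge L$, and put $\nu_j=2^{j-1}\nu$ for $j\ge1$. Stage $0$ is full-batch DPSGD. Stage $j\ge1$ uses a first-order low-pass filter with cutoff $\nu_j$.

Given a duration $t_0>0$ for stage $0$, the schedule is
\begin{equation}\label{eq:schedule}
T_0=\lceil t_0(L+\nu)\rceil,\qquad
t_j=\frac{16j}{\nu_j},\quad T_j=\lceil t_j(L+2\nu_j)\rceil\quad(j\ge1),\qquad \eta_j=\frac{t_j}{T_j}\quad(j\ge0).
\end{equation}

\begin{algorithm}[h]
\caption{CASCADE}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $\nu$, $t_0$, noise levels $\sigma_0,\dots,\sigma_J$
\FOR{$k=0,\dots,T_0-1$}
\STATE $x_{k+1}=x_k-\eta_0(g(x_k)+w_k)$, \quad $w_k\sim\cN(0,\sigma_0^2I)$
\ENDFOR
\STATE Draw $x$ uniformly from $x_0,\dots,x_{T_0-1}$
\FOR{$j=1,\dots,J$}
\STATE $m\gets0$
\FOR{$T_j$ steps}
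\STATE $r\gets g(x)-m$ \hfill\textit{\# Subtract the slow component}
\STATE $m\gets m+\eta_j\nu_j r$ \hfill\textit{\# Low-pass filter}
\STATE $x\gets x-\eta_j(r+w)$, \quad fresh $w\sim\cN(0,\sigma_j^2I)$ \hfill\textit{\# Private update}
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\hat x=x$
\end{algorithmic}
\end{algorithm}

\textbf{Connection to momentum.} The buffer $m$ is an exponential moving average of the gradients. Momentum moves along $m$, whereas CASCADE moves along $g-m$. Within stage $j$, the point $z=x+m/\nu_j$ performs a pure Gaussian random walk. We show that $x$ tracks $P_{\nu_j}(z)$.

\textbf{Cost.} The algorithm evaluates $g$ a total of $O(1+t_0(L+\nu)+L/\nu)$ times. All iterates may be published, but $m$ must be kept secret.

\section{Theoretical analysis}
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Convergence analysis}
\begin{theorem}[Convergence]\label{thm:conv}
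Assume A\ref{as:smooth}--A\ref{as:profile}, and let $\nu>0$ with $\nu\ge2\mu$. Put $\theta_j=\eta_j\sigma_j^2$. With the schedule \eqref{eq:schedule}, Algorithm~\ref{alg} satisfies
\[
\big(\E\norm{\nabla F(\hat x)}^2\big)^{1/2}\le16\Big(\frac{\Delta}{t_0}+\theta_0\,\nu D(\nu)\Big)^{1/2}+280\sum_{j=1}^J\sqrt{j\,\theta_j\,\nu_jD(\nu_j)} .
\]
\end{theorem}
Only stage $0$ has to be long enough to use up the gap $\Delta$. Its noise is weighted by $\nu D(\nu)$ instead of $dL$.

\subsection{Privacy guarantee}
\begin{theorem}[Privacy-utility trade-off]\label{thm:tradeoff}
Let $\delta>0$ and choose
\[
\sigma_j^2=256\,(j+1)^2\,T_j\,s^2,\qquad t_0=\frac1{16s}\sqrt{\frac{\Delta}{\nu D(\nu)}} .
\]
Then Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP. Under the assumptions of Theorem~\ref{thm:conv},
\begin{equation}\label{eq:main}
\E\norm{\nabla F(\hat x)}^2=O\Bigg(s\sqrt{\Delta\sum_{i=1}^d\min\{\lambda_i,\nu\}}\;+\;s^2\Big(\sum_{j=1}^Jj^2\sqrt{D(\nu_j)}\Big)^2\Bigg),
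\end{equation}
with an absolute constant. The second term is at most $s^2J^6D(\nu)$.
\end{theorem}

\subsection{Impact of the curvature profile}\label{sec:impact}
We evaluate \eqref{eq:main} for several choices of the cutoff.
\begin{itemize}
\item \textbf{No filter.} With $\nu=2L$ we have $J=0$, and the bound is $O(s\sqrt{\Delta\sum_i\lambda_i})$. This recovers \eqref{eq:source}. It also recovers the trace bound, now without a dominating matrix.
\item \textbf{Balanced cutoff.} Let $\nu_*$ solve $\nu\Delta=s^2D(\nu)$, and take $\nu=\max\{2\mu,\nu_*\}$. The bound becomes
\[
O\Big(s\sqrt{\Delta\textstyle\sum_i\min\{\lambda_i,\mu\}}+(1+J)^6s^2D(\nu_*)\Big).
\]
For the flat profile $\lambda_i=L$, this is the private counterpart of the bound of \citet{az}.
\item \textbf{Power laws.} Let $\lambda_i=Li^{-a}$ with $a>1$. Comparison with an integral gives $D(\nu),V(\nu)=O_a((L/\nu)^{1/a})$. The sum over $j$ in \eqref{eq:main} then converges geometrically. With $A=(L\Delta)^{1/(a+1)}s^{2a/(a+1)}$ and $\nu=\max\{2\mu,A/\Delta\}$,
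\begin{equation}\label{eq:power}
\E\norm{\nabla F(\hat x)}^2=O_a\Big(s\sqrt{\Delta L^{1/a}\mu^{1-1/a}}+A\Big).
\end{equation}
No dependence on $d$ remains. If $\mu\le A/\Delta$ the bound is $O_a(A)$, and its exponent in $s$ exceeds $4/3$ as soon as $a>2$.
\end{itemize}

\subsection{Arbitrary negative curvature}
If running time is no concern, the dependence on $\mu$ can be removed. Fix any $\nu>0$ and put $v_0=\Delta/(\nu V(\nu))$. Let $\pi$ be the law of $x_0+\sqrt v\,Z$, where $v$ is uniform on $[v_0,2v_0]$ and $Z\sim\cN(0,I)$ is independent of $v$.

\begin{theorem}[Pure privacy]\label{thm:pure}
Sample $\hat x$ with density proportional to $\exp\big(-\frac{N\epsilon}{4G}\norm{g(x)}\big)$ with respect to $\pi$. This mechanism is $(\epsilon,0)$-DP. Under A\ref{as:smooth}--A\ref{as:profile}, for every value of $\mu$,
\[
\E\norm{\nabla F(\hat x)}^2=O\Big(\nu\Delta+\frac{G^2(V(\nu)+1)^2}{N^2\epsilon^2}\Big).
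\]
\end{theorem}
For $\lambda_i=Li^{-a}$ with $a>1$ and $N\epsilon\ge G/\sqrt{L\Delta}$, the best $\nu$ gives
\[
O_a\big((L\Delta)^{2/(a+2)}(G/(N\epsilon))^{2a/(a+2)}\big).
\]
This beats the trace bound for $a>2$, and its exponent exceeds $4/3$ for $a>4$. For the flat profile the theorem gives $\tilde O(G^2d^2/(N\epsilon)^2)$ under A\ref{as:smooth} and A\ref{as:bg} alone. With $G=L=\Delta=1$, this improves \eqref{eq:source} once $N\epsilon$ exceeds $d^{3/2}$ by logarithmic factors.

\section{Optimality}
Fix $N,d,G,\Delta,\mu$ and the profile. Let $\mathcal E(\epsilon,\delta)$ be the minimax value of $\E\norm{\nabla F(\hat x)}^2$ over $(\epsilon,\delta)$-DP algorithms and over problems that satisfy A\ref{as:smooth}--A\ref{as:profile} with gap at most $\Delta$. The algorithm knows the loss $f$ and has unlimited running time.

\begin{theorem}[Minimax rate under pure DP]\label{thm:purelb}
Let $\alpha_*>0$ be the unique solution of
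\[
\alpha=\frac{G}{N\epsilon}\sum_{i=1}^d\ln\Big(1+\frac{\lambda_i\Delta}{\alpha^2}\Big).
\]
For every profile and every $\mu\in[0,L]$,
\[
\mathcal E(\epsilon,0)=\Theta\big(\min\{G^2,\;L\Delta,\;\alpha_*^2\}\big),
\]
with absolute constants.
\end{theorem}
Under pure DP, nonconvex risks are therefore no harder than convex risks with the same profile.

\begin{theorem}[Lower bound under approximate DP]\label{thm:lb}
Let $N$ exceed an absolute constant and let $0<\delta\le N^{-1.1}$. For every $\mu\in[0,L]$ and every integer $r$ with $6\ln(1/\delta)\le r\le\min\{d,G^2/s^2\}$,
\[
\mathcal E(\epsilon,\delta)=\Omega\big(\min\{\lambda_r\Delta,\;s^2r\}\big).
\]
\end{theorem}
This has two consequences, each valid when the stated $r$ lies in the allowed range.
\begin{itemize}
\item For $\lambda_i=Li^{-a}$, take $r=\lfloor(L\Delta/s^2)^{1/(a+1)}\rfloor$. The lower bound is $\Omega(A)$. So \eqref{eq:power} is optimal up to a constant, including its dependence on $\delta$, whenever $\mu\le A/\Delta$.
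\item Given $\tau>0$, take $r=\lfloor\sqrt{\tau\Delta}/s\rfloor$ and the profile with $r$ nonzero entries equal to $\tau/r$. Then $\sum_i\min\{\lambda_i,\nu\}\le\tau$ for every $\nu$, and the lower bound is $\Omega(s\sqrt{\tau\Delta})$. So the first term of \eqref{eq:main} cannot be improved as a function of that sum.
\end{itemize}

\section{Conclusion and discussion}
The price of privacy in smooth nonconvex optimization can be expressed through pointwise bounds on the Hessian eigenvalues of the average loss. A filter cascade turns such bounds into polynomial gains over DPSGD and DOPPLER. Under pure DP they determine the minimax rate up to a constant.

\textbf{Limitations.} For $\lambda_i=\mu=L$ we do not improve the order of \eqref{eq:source} in polynomial time. We also do not determine the approximate-DP minimax rate for a fixed profile with large $\mu$. In particular, the worst-case problem studied by \citet{arora} and \citet{lowy} is not settled here. CASCADE is analyzed with full batches and public curvature bounds, the mechanism of Theorem~\ref{thm:pure} is not efficient, and we report no experiments.

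\begin{thebibliography}{99}\small
\bibitem[Abadi et~al.(2016)]{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, L.~Zhang. Deep learning with differential privacy. CCS, 2016.
\bibitem[Allen-Zhu(2018)]{az} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. arXiv:1801.02982.
\bibitem[Arora et~al.(2023)]{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
\bibitem[Bun and Steinke(2016)]{bs} M.~Bun, T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem[Bun et~al.(2014)]{buv} M.~Bun, J.~Ullman, S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem[Davis and Drusvyatskiy(2019)]{dd} D.~Davis, D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
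\bibitem[Denisov et~al.(2022)]{denisov} S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, A.~Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS, 2022.
\bibitem[Dwork and Roth(2014)]{dr} C.~Dwork, A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem[Dwork et~al.(2015)]{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, S.~Vadhan. Robust traceability from trace amounts. FOCS, 2015.
\bibitem[Evans and Gariepy(1992)]{eg} L.~C. Evans, R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem[Ghorbani et~al.(2019)]{ghorbani} B.~Ghorbani, S.~Krishnan, Y.~Xiao. An investigation into neural net optimization via Hessian eigenvalue density. ICML, 2019.
\bibitem[Hardt and Talwar(2010)]{ht} M.~Hardt, K.~Talwar. On the geometry of differential privacy. STOC, 2010.
\bibitem[Kairouz et~al.(2021)]{kairouz} P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta, Z.~Xu. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
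\bibitem[Li et~al.(2022)]{li} X.~Li, D.~Liu, T.~Hashimoto, H.~A. Inan, J.~Kulkarni, Y.~T. Lee, A.~Thakurta. When does differentially private learning not suffer in high dimensions? arXiv:2207.00160.
\bibitem[Lowy et~al.(2024)]{lowy} A.~Lowy, J.~Ullman, S.~J. Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. arXiv:2402.11173.
\bibitem[Ma et~al.(2022)]{ma} Y.-A. Ma, T.~Marinov, T.~Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836.
\bibitem[McSherry and Talwar(2007)]{mt} F.~McSherry, K.~Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem[Reimherr and Awan(2019)]{kng} M.~Reimherr, J.~Awan. KNG: The K-norm gradient mechanism. NeurIPS, 2019.
\bibitem[Sagun et~al.(2017)]{sagun} L.~Sagun, U.~Evci, V.~U. G\"uney, Y.~Dauphin, L.~Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. 2017.
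\bibitem[Song et~al.(2021)]{song} S.~Song, T.~Steinke, O.~Thakkar, A.~Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
\bibitem[Steinke and Ullman(2016)]{su} T.~Steinke, J.~Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
\bibitem[Tran and Cutkosky(2022)]{tran} H.~Tran, A.~Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
\bibitem[Villani(2009)]{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Xin and Zhang(2026)]{xin} Y.~Xin, Z.~Zhang. Active-trace complexity bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2608.13467.
\bibitem[Zhang et~al.(2023)]{dpzero} L.~Zhang, B.~Li, K.~K. Thekumparampil, S.~Oh, N.~He. DPZero: Private fine-tuning of language models without backpropagation. arXiv:2310.09639.
\bibitem[Zhang et~al.(2024)]{doppler} X.~Zhang, Z.~Bu, M.~Hong, M.~Razaviyayn. DOPPLER: Differentially private optimizers with low-pass filter for privacy noise reduction. arXiv:2408.13460.
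\end{thebibliography}

\appendix
\section{Background}\label{app:facts}
We use the following standard results.

\textbf{Gaussian composition} \citep{bs}. Suppose that, for every value of the earlier outputs, step $k$ releases a vector of $\ell_2$-sensitivity at most $b_k$ plus $\cN(0,\sigma_k^2I)$ noise. Let $\kappa=\sum_kb_k^2/(2\sigma_k^2)$. Then the whole transcript is $(\kappa+2\sqrt{\kappa\ln(1/\delta)},\delta)$-DP.

\textbf{Exponential mechanism and group privacy} \citep{dr}. If a score $q$ has sensitivity $b$, then sampling with density proportional to $e^{-\epsilon q/(2b)}$ against a fixed base measure is $(\epsilon,0)$-DP. An $(\epsilon,\delta)$-DP algorithm is $(k\epsilon,ke^{k\epsilon}\delta)$-DP for datasets that differ in $k$ samples.

\textbf{Gaussian Poincar\'e inequality.} For Lipschitz $h$ and $w\sim\cN(0,vI)$, $\mathrm{Var}\,h(w)\le v\,\E\norm{\nabla h(w)}^2$.

\textbf{Area formula} \citep{eg}. A Lipschitz map $\Psi:\R^d\to\R^d$ sends null sets to null sets. For Borel $k\ge0$,
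\[
\int k(x)\,|\det\Psi'(x)|\,dx=\int\sum_{x:\Psi(x)=z}k(x)\,dz .
\]

\textbf{Alexandrov's theorem} \citep[Chapter~14]{villani}. Let $\varphi:\R^d\to\R$ be convex. At almost every $z$, the subdifferential $\partial\varphi$ is single-valued and differentiable, with a symmetric derivative $B(z)\succeq0$. The distributional Laplacian of $\varphi$ is a measure that dominates $\tr B(z)\,dz$.

\section{Proof details}\label{app:proofs}
\subsection{The envelope}
\begin{lemma}\label{lem:env}
Let $\rho>0$ with $\rho\ge2\mu$. Then $P_\rho(z)$ is unique, and $\nabla M_\rho(z)=\rho(z-P_\rho(z))=\nabla F(P_\rho(z))$. Moreover:
\begin{enumerate}
\item[(a)] $\nabla M_\rho$ is $\rho$-Lipschitz. Almost everywhere, $\nabla^2M_\rho\succeq-2\mu I$ and its nuclear norm is at most $2\rho D(\rho)$.
\item[(b)] For $w\sim\cN(0,vI)$ and every $z$, $\;|\E M_\rho(z+w)-M_\rho(z)|\le v\rho D(\rho)$.
\item[(c)] For the same $w$ and every $z$, $\;\E\norm{\nabla M_\rho(z+w)-\nabla M_\rho(z)}^2\le10v\rho^2D(\rho)$.
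\item[(d)] For any $x,q$, put $e=x-q$ and $r=\nabla F(x)-\nabla F(q)+\rho e$. Then $\lin{e,r}\ge(\rho-\mu)\norm e^2$ and $\norm r^2\le(L+\rho)\lin{e,r}$.
\item[(e)] $(1-\mu/\rho)\norm{\nabla M_\rho(x)}\le\norm{\nabla F(x)}\le(1+L/\rho)\norm{\nabla M_\rho(x)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $F+\frac\rho2\norm\cdot^2$ is $(\rho-\mu)$-strongly convex and $(L+\rho)$-smooth. This gives uniqueness and the gradient formula. Part (d) is the strong monotonicity and co-coercivity of its gradient. Part (e) follows from (d) with $q=P_\rho(x)$, for which $e=\nabla M_\rho(x)/\rho$ and $r=\nabla F(x)$.

(a) The map $\Psi(x)=x+\nabla F(x)/\rho$ is a bi-Lipschitz bijection with inverse $P_\rho$. So for almost every $z$, the Hessian $H$ of $F$ at $P_\rho(z)$ exists and obeys A\ref{as:profile}. At such $z$,
\[
\nabla^2M_\rho(z)=\rho H(\rho I+H)^{-1}.
\]
An eigenvalue $\lambda\ge0$ of $H$ becomes a number in $[0,\min\{\lambda,\rho\}]$. An eigenvalue $\lambda\in[-\mu,0)$ becomes a negative number of magnitude at most $2|\lambda|\le2\mu\le\rho$. All three claims follow.

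(b) The derivative of $\E M_\rho(z+w)$ in $v$ is $\frac12\E\tr\nabla^2M_\rho(z+w)$. Apply (a) and integrate.

(c) By the Poincar\'e inequality and (a), the total variance of $\nabla M_\rho(z+w)$ is at most
\[
v\,\E\norm{\nabla^2M_\rho(z+w)}_F^2\le2v\rho^2D(\rho).
\]
The bias equals $\nabla h(z)$, where $h(z)=\E M_\rho(z+w)-M_\rho(z)$. The function $h$ is $2\rho$-smooth, and (b) gives $|h|\le v\rho D(\rho)$ everywhere. A gradient step on $h$ of length $1/(2\rho)$ therefore shows
\[
\norm{\nabla h(z)}^2\le4\rho\,(h(z)-\inf h)\le8v\rho^2D(\rho).
\]
Add the variance and the squared bias.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
For $1\le j\le J+1$, let $A_j=(\E\norm{\nabla M_{\nu_j}(x)}^2)^{1/2}$, where $x$ is the point handed on by stage $j-1$.

\textbf{Stage 0.} Apply Lemma~\ref{lem:env}(d) with $\rho=\nu$, $x=x_k$ and $q=P_\nu(x_k)$. Then $\nu e=\nabla M_\nu(x_k)$ and $r=\nabla F(x_k)$. Since $M_\nu$ is $\nu$-smooth and $\eta_0(L+\nu)\le1$,
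\begin{align*}
M_\nu(x_k-\eta_0r)&\le M_\nu(x_k)-\eta_0\nu\lin{e,r}+\tfrac12\nu\eta_0^2\norm r^2\\
&\le M_\nu(x_k)-\tfrac12\eta_0\nu\lin{e,r}
\;\le\; M_\nu(x_k)-\tfrac14\eta_0\norm{\nabla M_\nu(x_k)}^2 .
\end{align*}
By Lemma~\ref{lem:env}(b), the noise adds at most $\eta_0\theta_0\nu D(\nu)$ in expectation. Sum over $k$, using $M_\nu(x_0)\le F(x_0)$ and $M_\nu\ge F^\star$. This gives
\begin{equation}\label{eq:A1}
A_1^2\le4\big(\Delta/t_0+\theta_0\nu D(\nu)\big).
\end{equation}

\textbf{A filter stage.} Fix $j\ge1$ and condition on the starting point $c$ of the stage. Write $\rho=\nu_j$, and drop the index from $\eta_j,\theta_j,t_j,T_j$. Put $u=-m/\rho$ and $z=x-u$. Initially $(z,u)=(c,0)$, and each step performs
\[
u\gets u-\eta r,\qquad z\gets z-\eta w,\qquad\text{where }r=\nabla F(z+u)+\rho u .
\]
We use the potential
\[
W(z,u)=M_{2\rho}(z+u/2)+\frac\rho4\norm u^2-M_\rho(z).
\]

\emph{Step 1: shape of the potential.} We have
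\[
\min_y\big\{M_{2\rho}(y)+\rho\norm{y-z}^2\big\}=\min_{x,y}\big\{F(x)+\rho\norm{x-y}^2+\rho\norm{y-z}^2\big\}=M_\rho(z).
\]
The minimum is attained at $x=P_\rho(z)$ and $y=(x+z)/2$. Hence $W(z,\cdot)$ has minimum $0$, attained at $u^\star=P_\rho(z)-z$.

By Lemma~\ref{lem:env}(a), $W(z,\cdot)$ is $\rho$-smooth. It is also strongly convex with modulus $(\rho-\mu)/2\ge\rho/4$. Therefore
\begin{equation}\label{eq:W}
\frac\rho8\norm{x-P_\rho(z)}^2\le W(z,u)\le\frac2\rho\norm{\nabla_uW(z,u)}^2,\qquad
W(c,0)\le\frac{\norm{\nabla M_\rho(c)}^2}{2\rho}.
\end{equation}

\emph{Step 2: the update of $u$ contracts it.} Let $y=z+u/2$, $q=P_{2\rho}(y)$ and $h=\nabla M_{2\rho}(y)=\nabla F(q)$. Then $e:=x-q=u/2+h/(2\rho)$, and so
\[
\nabla_uW=\frac h2+\frac{\rho u}2=\rho e,\qquad
\nabla F(x)-\nabla F(q)+2\rho e=\nabla F(x)+\rho u=r .
\]
Lemma~\ref{lem:env}(d), with parameter $2\rho$, gives $\norm r^2\le(L+2\rho)\lin{e,r}$. Together with \eqref{eq:W} it also gives $\lin{e,r}\ge\frac32\rho\norm e^2\ge\frac34W$. Since $\eta(L+2\rho)\le1$,
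\[
W(z,u-\eta r)\le W-\eta\rho\lin{e,r}+\tfrac12\rho\eta^2\norm r^2\le\big(1-\tfrac38\eta\rho\big)W .
\]

\emph{Step 3: the noise barely raises it.} The new value of $u$ does not depend on the current $w$. Apply Lemma~\ref{lem:env}(b) to both envelopes in $W$. The update of $z$ raises $\E W$ by at most
\[
\eta\theta\big(2\rho D(2\rho)+\rho D(\rho)\big)\le3\eta\theta\rho D(\rho).
\]
After $T$ steps, $\E W\le e^{-3\rho t/8}W(c,0)+8\theta D(\rho)$. Now use \eqref{eq:W} and $\rho t=16j$. The final pair $(x,z)$ satisfies
\begin{equation}\label{eq:track}
2\rho\big(\E\norm{x-P_\rho(z)}^2\big)^{1/2}\le4e^{-3j}\norm{\nabla M_\rho(c)}+16\sqrt{\theta\rho D(\rho)} .
\end{equation}

\emph{Step 4: doubling the cutoff.} Use Lemma~\ref{lem:env}(a) and (e) with parameter $2\rho$, and recall that $\nabla F(P_\rho(z))=\nabla M_\rho(z)$. This gives
\begin{align*}
\norm{\nabla M_{2\rho}(x)}&\le\norm{\nabla M_{2\rho}(P_\rho(z))}+2\rho\norm{x-P_\rho(z)}\\
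&\le(1+\mu/\rho)\norm{\nabla M_\rho(z)}+2\rho\norm{x-P_\rho(z)} .
\end{align*}
The final $z$ has law $\cN(c,\theta tI)$. By Lemma~\ref{lem:env}(c),
\[
\E\norm{\nabla M_\rho(z)-\nabla M_\rho(c)}^2\le160\,j\,\theta\rho D(\rho).
\]
Combine these two bounds with \eqref{eq:track}, and average over $c$. Minkowski's inequality and $\frac32\sqrt{160}+16\le35$ yield
\[
A_{j+1}\le\Big(1+\frac\mu{\nu_j}+4e^{-3j}\Big)A_j+35\sqrt{j\,\theta_j\nu_jD(\nu_j)} .
\]

\textbf{Conclusion.} The product of all the factors in parentheses is at most $\exp(2\mu/\nu+0.21)<4$. Since $\nu_{J+1}\ge L$, Lemma~\ref{lem:env}(e) gives $(\E\norm{\nabla F(\hat x)}^2)^{1/2}\le2A_{J+1}$. Unrolling the recursion and inserting \eqref{eq:A1} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}
Fix the iterates released so far. The buffer $m$ is a combination of values of $g$ at those iterates. Because $\eta_j\nu_j\le1$, its weights are nonnegative and sum to at most $1$. So $g(x)-m$ has sensitivity at most $4G/N$, and the same bound covers stage $0$. Gaussian composition applies with
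\[
\kappa\le\sum_{j\ge0}\frac{8G^2T_j}{N^2\sigma_j^2}=\frac{\epsilon^2}{32\ln(1/\delta)}\sum_{j\ge0}\frac1{(j+1)^2}\le\frac{\epsilon^2}{16\ln(1/\delta)} .
\]
Thus $\kappa+2\sqrt{\kappa\ln(1/\delta)}\le\epsilon$. The random choice in line 5 is independent of the data.

For utility, note that $\theta_j=256(j+1)^2s^2t_j$. Hence
\[
\frac\Delta{t_0}+\theta_0\nu D(\nu)=32\,s\sqrt{\Delta\,\nu D(\nu)},\qquad
\sqrt{j\theta_j\nu_j}=64\,j(j+1)\,s\le128j^2s\quad(j\ge1).
\]
Insert these into Theorem~\ref{thm:conv}, and use $\nu D(\nu)=\sum_i\min\{\lambda_i,\nu\}$. \qed

\subsection{Proof of Theorem~\ref{thm:pure}}
The score $\norm{g(x)}$ has sensitivity $2G/N$, which proves privacy. Utility rests on the following lemma. Its use of the area formula on a set of minimizers is in the style of the Alexandrov--Bakelman--Pucci estimate.

\begin{lemma}\label{lem:mass}
For every $\nu>0$, the set $S=\{x:\norm{\nabla F(x)}^2\le8\nu\Delta\}$ has $\pi(S)\ge e^{-11V(\nu)-2}$.
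\end{lemma}
\begin{proof}
Translate so that $x_0=0$. Write $M=M_\nu$, $P=P_\nu$, $V=V(\nu)$ and $\Psi(x)=x+\nabla F(x)/\nu$. Let $\gamma_v$ be the density of $\cN(0,vI)$. Now $\nu$ may be smaller than $\mu$, so $P$ may be discontinuous.

The function $M$ is $G$-Lipschitz, and
\[
\varphi(z)=\tfrac12\norm z^2-M(z)/\nu=\max_x\big\{\lin{x,z}-\tfrac12\norm x^2-F(x)/\nu\big\}
\]
is convex. Every maximizer $x$ belongs to $\partial\varphi(z)$ and satisfies $\Psi(x)=z$. So for almost every $z$, $P(z)=\nabla\varphi(z)$ and
\begin{equation}\label{eq:grad}
\nabla M(z)=\nu(z-P(z))=\nabla F(P(z)),\qquad\norm{\nabla M(z)}^2\le2\nu\,(M(z)-F^\star).
\end{equation}
By A\ref{as:profile}, $|\det\Psi'|\le e^V$ outside a null set, and $\Psi$ maps that set to a null set. Thus for almost every $z$, the derivative $\Psi'(P(z))$ exists and obeys this bound.

\emph{Step 1: noise raises the envelope slowly.} Let $B(z)$ be the Alexandrov derivative of $\partial\varphi$. Differentiating $\Psi(P(z))=z$ gives $\Psi'(P(z))B(z)=I$. Hence $B(z)\succ0$ and $\det B(z)\ge e^{-V}$. From $t\ge1+\ln t$ we get $\tr B(z)\ge d-V$. So the distributional Laplacian of $M$ is at most $\nu V$.

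Define $\phi(v)=\E_{z\sim\gamma_v}M(z)-F^\star\ge0$. Test the Laplacian bound against $\gamma_v$, which is legitimate because $\nabla M$ is bounded. This gives
\[
\phi'(v)=\frac{\E\lin{z,\nabla M(z)}}{2v}\le\frac{\nu V}2,\qquad\text{and so}\qquad\phi(v)\le\Delta+\frac{\nu Vv}2 .
\]
In particular, $\phi(v_0)\le\frac32\Delta$, and $\phi\le2\Delta$ on $[v_0,2v_0]$.

\emph{Step 2: the proximal map adds little relative entropy.} Let $Q_v$ be the law of $P(z)$ for $z\sim\gamma_v$. The point $P(z)$ is one of the preimages of $z$ under $\Psi$. So the area formula gives $\int k(P(z))\,dz\le e^V\int k(x)\,dx$ for Borel $k\ge0$.

Take $k=\mathbf 1_E\cdot(\gamma_v\circ\Psi)$ for Borel sets $E$. This shows that $Q_v$ has a density bounded by $e^V\gamma_v(\Psi(x))$. Using $P(z)=z-\nabla M(z)/\nu$ and \eqref{eq:grad},
\[
\KL(Q_v\,\|\,\gamma_v)\le V+\frac{\E[\norm{P(z)}^2-\norm z^2]}{2v}\le V-\frac{2\phi'(v)}\nu+\frac{\phi(v)}{\nu v}.
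\]

\emph{Step 3: averaging over $v$.} We have no useful lower bound on $\phi'(v)$ at a single $v$, but we have one on average. Over $[v_0,2v_0]$, the mean of $-2\phi'/\nu$ is at most $2\phi(v_0)/(\nu v_0)\le3V$. On that interval, also $\phi(v)/(\nu v)\le\frac32V$.

Let $Q$ be the corresponding mixture of the $Q_v$. Joint convexity of relative entropy gives $\KL(Q\|\pi)\le\frac{11}2V$. By \eqref{eq:grad}, $\E_Q\norm{\nabla F}^2\le4\nu\Delta$, and hence $Q(S)\ge\frac12$. Data processing gives
\[
\KL(Q\|\pi)\ge Q(S)\ln\frac1{\pi(S)}-\ln2 ,
\]
and the lemma follows.
\end{proof}

Put $\beta=N\epsilon/(4G)$. The normalizing constant of the mechanism is at least $\pi(S)e^{-\beta\sqrt{8\nu\Delta}}$. So for every $t\ge0$,
\[
\Pr\Big[\norm{\nabla F(\hat x)}>\sqrt{8\nu\Delta}+\frac{11V(\nu)+2+t}\beta\Big]\le e^{-t}.
\]
Integrating this tail proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:purelb}}
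\textbf{Upper bound.} The point $x_0$ has $\norm{\nabla F(x_0)}^2\le\min\{G^2,2L\Delta\}$. If $\alpha_*^2\le L\Delta$, apply Theorem~\ref{thm:pure} with $\nu=\alpha_*^2/\Delta$. Then $V(\nu)\ge\ln2$, so the error is $O(\alpha_*^2)$.

\textbf{Lower bound.} We use a packing argument \citep{ht} with two families of convex risks, one for the large eigenvalues and one for the small ones. Take $x_0=0$ and set
\[
\bar\alpha=\min\{G,\sqrt{L\Delta},\alpha_*\},\qquad b=\frac{\bar\alpha}{1000},\qquad\kappa=\frac{b^2}{4\Delta}\le\frac L{4\cdot10^6}.
\]
Let $\mathcal H=\{i:\lambda_i\ge\kappa\}$, which contains $1$, and let $\mathcal T$ be its complement. Split $V:=V(\kappa)=V_{\mathcal H}+V_{\mathcal T}$ accordingly, and note that $V_{\mathcal H}>15$. Since $\bar\alpha\le\alpha_*$,
\[
\bar\alpha N\epsilon/G\le V(\bar\alpha^2/\Delta)\le V .
\]

We construct a random convex risk $F_c$ that is $\frac32b$-Lipschitz, obeys the profile and has gap at most $\Delta$. It will satisfy, for every fixed $x$,
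\begin{equation}\label{eq:pack}
\Pr_c\big[\norm{\nabla F_c(x)}<b/200\big]\le e^{-8-0.0015V}.
\end{equation}

\emph{Case 1: $V_{\mathcal T}<20V_{\mathcal H}$.} Let $\alpha=b/200$. Draw $c$ uniformly from the ball of radius $\Delta/\alpha$ in $\R^{\mathcal H}$, and put
\[
F_c(x)=\max_{y\in\R^{\mathcal H},\ \norm y\le\alpha}\Big\{\lin{y,x-c}-\sum_{i\in\mathcal H}\frac{y_i^2}{2\lambda_i}\Big\}.
\]
This function is convex, nonnegative and $\alpha$-Lipschitz, with $F_c(0)\le\Delta$. By conjugate duality, its Hessian is at most $\mathrm{diag}(\lambda_i)_{i\in\mathcal H}$.

Its gradient is the maximizer $y$. If $\norm y<\alpha$, then $y_i=\lambda_i(x_i-c_i)$ for $i\in\mathcal H$. In that case $c$ lies in an ellipsoid with semi-axes $\alpha/\lambda_i$. The probability of this is at most
\[
\prod_{i\in\mathcal H}\frac{\alpha^2}{\lambda_i\Delta}=\prod_{i\in\mathcal H}\frac{\kappa}{10^4\lambda_i}\le e^{-V_{\mathcal H}-8}\le e^{-V/21-8}.
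\]

\emph{Case 2: $V_{\mathcal T}\ge20V_{\mathcal H}$.} Here $V>315$. Let $\tau=\sum_{i\in\mathcal T}\lambda_i$. Let $c$ be the unit vector supported on $\mathcal T$ with $c_i=\pm\sqrt{\lambda_i/\tau}$ and independent uniform signs. Let $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{t,0\}\}$. Define
\[
q(x)=\Big(1+\frac1\Delta\sum_{i\in\mathcal T}\lambda_ix_i^2\Big)^{1/2},\qquad
F_c(x)=\Delta\,\psi\Big(q(x)-\frac b\Delta\lin{c,x}\Big).
\]
This function is convex and nonnegative, with $F_c(0)=\Delta/2$. Its gradient is $\psi'\cdot w$, where $w=\Delta\nabla q-bc$. Since $\Delta\norm{\nabla q}\le\sqrt{\kappa\Delta}=b/2$, we have $b/2\le\norm w\le3b/2$.

Its Hessian is at most $\mathrm{diag}(\lambda_i)_{i\in\mathcal T}+ww^\top/\Delta$. The top eigenvalue of this matrix is at most $10\kappa\le L$. By interlacing, for $i\ge2$ its $i$-th eigenvalue is at most the $(i-1)$-th largest entry of the diagonal part. That entry is at most $\lambda_i$, because $1\notin\mathcal T$. So $F_c$ obeys the profile.

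If $\norm{\nabla F_c(x)}<b/4$, then $\psi'<\frac12$. This forces $\lin{c,x}>\Delta q(x)/(2b)$. By Hoeffding's inequality, that event has probability at most
\[
e^{-\tau\Delta/(8b^2)}=e^{-\tau/(32\kappa)}\le e^{-V_{\mathcal T}/32}\le e^{-V/34}.
\]
Since $V>315$, this gives \eqref{eq:pack}.

\emph{Reduction.} Let $k=\lceil3bN/(2G)\rceil\le N$. Form a dataset with $k$ samples of loss $(N/k)F_c$ and $N-k$ samples of loss $0$. Every loss is $G$-Lipschitz, and the empirical risk is $F_c$.

This dataset differs from the all-zero dataset in $k$ samples, and $k\epsilon\le1+0.0015V$. The output on the all-zero dataset is independent of $c$. By group privacy and \eqref{eq:pack}, the probability that $\norm{\nabla F_c(\hat x)}<b/200$, averaged over $c$, is at most $e^{-7}$. So for some $c$, $\E\norm{\nabla F_c(\hat x)}^2=\Omega(\bar\alpha^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}
We reduce from mean estimation, as \citet{arora} do. We then apply the fingerprinting argument \citep{buv,dssuv} with the row replication of \citet{su}.

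Take $x_0=0$ and set
\[
\ell=\frac{\ln(1/\delta)}{50},\qquad m=\Big\lceil\frac\ell\epsilon\Big\rceil,\qquad n_0=\Big\lfloor\frac1{16}\sqrt{r/\ell}\Big\rfloor,\qquad k=mn_0 .
\]
For large $N$ we have $\ell\ge1$, and so $m\epsilon\le2\ell$. The conditions on $r$ give $n_0\ge1$ and $k\le N$. Also $Gk/N=\Theta(s\sqrt r)$. Let $b=\min\{\sqrt{\lambda_r\Delta},\,Gk/(2N)\}$. We may assume $\lambda_r>0$.

\emph{The instance.} On the first $r$ coordinates, define
\[
\Phi(x)=\max_{\norm y\le G/2}\Big\{\lin{y,x}-\frac{\norm y^2}{2\lambda_r}\Big\},\qquad
f(x;z)=\Phi(x)-\frac{bN}{k\sqrt r}\lin{z,x},\qquad z\in\{\pm1\}^r\cup\{0\}.
\]
The dataset holds $m$ copies of each of $z_1,\dots,z_{n_0}\in\{\pm1\}^r$, and $N-k$ zeros. Each loss is convex and $G$-Lipschitz.

With $\bar z$ the mean of the $z_i$, we have $F(x)=\Phi(x)-b\lin{\bar z,x}/\sqrt r$. This risk obeys the profile, and its gap is at most $b^2/(2\lambda_r)\le\Delta$. Let $\hat z$ be the projection of $\sqrt r\,\nabla\Phi(\hat x)/b$ onto $[-1,1]^r$. Then $\norm{\hat z-\bar z}^2\le r\norm{\nabla F(\hat x)}^2/b^2$.

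Suppose that $\E\norm{\nabla F(\hat x)}^2\le b^2/48$ on all such datasets. Draw $p$ uniformly from $[-1,1]^r$. Given $p$, draw the $z_i$ independently, with independent coordinates and mean $p$. Let $Z_i=\lin{\hat z,z_i-p}$.

\emph{Accuracy forces correlation.} Differentiating the likelihood gives
\[
\E\Big[\hat z_j\sum_i(z_{ij}-p_j)\,\Big|\,p\Big]=(1-p_j^2)\,\partial_{p_j}\E[\hat z_j\mid p].
\]
Integrate by parts in $p_j$ and sum over $j$. With the Cauchy--Schwarz inequality,
\[
\sum_i\E Z_i=2\,\E\lin{p,\hat z}=\frac{2r}3+2\,\E\lin{p,\hat z-\bar z}\ge\frac{2r}3-2\sqrt{\frac r3\cdot\frac r{48}}=\frac r2 .
\]

\emph{Privacy forbids it.} Define $Z_i'$ like $Z_i$, but compute $\hat z$ after replacing the $m$ copies of $z_i$ by copies of an independent draw. Hoeffding's inequality gives $\Pr[Z_i'>t]\le e^{-t^2/(2r)}$. By group privacy,
\[
\Pr[Z_i>t]\le e^{2\ell-t^2/(2r)}+me^{2\ell}\delta .
\]
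Since $Z_i\le2r$, integration gives $\E Z_i\le4\sqrt{r\ell}+2rme^{2\ell}\delta$. Summing over $i$,
\[
\sum_i\E Z_i\le\frac r4+2rN\delta^{24/25}\le\frac r4+2rN^{-0.056}<\frac r2
\]
for large $N$. This is a contradiction. Hence some dataset has
\[
\E\norm{\nabla F(\hat x)}^2>\frac{b^2}{48}=\Omega\big(\min\{\lambda_r\Delta,\,s^2r\}\big),
\]
as claimed. \qed
\end{document}
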